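# Confidence bands for ordered cumulative incidence functions that are never wider than the unrestricted ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the cumulative incidence functions (CIFs) of $k$ competing risks are ordered, one would like the order to give narrower confidence bands, with no risk of a wider band or of lost coverage. We show that this is possible. We work in the Gaussian limit of the unrestricted estimators, with or without censoring, at levels $1-\alpha\ge 7/8$, on a compact time interval where the CIFs and the probability of being at risk are positive. We construct two bands that keep their level under every ordered configuration, touching curves included, and are nowhere wider than the usual band. The first improves on the equal precision band. For fixed $k$, its expected width at every time is within a bounded number of standard errors of that of the best pointwise interval tailored to the truth, so its efficiency tends to one as $\alpha\to0$. For risks of comparable size, the second is at every time within a constant factor, free of $k$ and $\alpha$, of the best interval based on the estimates at that time. For fixed $k$, the coverage and width bounds carry over asymptotically to competing risks data.

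*AMS subject classifications:* primary 62G15; secondary 62G20, 62N01, 60G15.

*Keywords and phrases:* adaptive confidence bands, competing risks, cumulative incidence functions, order restriction, recentering.

## 1. Introduction

Let $T$ be the failure time of a subject exposed to $k\ge2$ risks, and let $\delta\in\{1,\dots,k\}$ be the cause of failure. The CIFs, $F_j(t)=P[T\le t,\ \delta=j]$, are assumed to be continuous, and we write $F=\sum_jF_j$ and $S=1-F$. Observation may be ended by an independent censoring time with continuous survival function $S_C$. We suppose it is known that

$$F_1\le F_2\le\cdots\le F_k. \tag{1.1}$$

El Barmi and Mukerjee [9] estimated the CIFs under (1.1) by isotonic regression at each $t$. Extending a theorem of Kelly [12], they showed that centering an asymptotic confidence interval at their estimator makes it more conservative, and they conjectured the same for bands. Their weak convergence theorem assumes that any two CIFs either coincide or stay apart. We do not address the conjecture under that assumption. We take up the question behind it. Can (1.1) be turned into a band that is valid however the curves touch, is never wider than the usual band, and is about as narrow as the order permits?

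For a single ordered mean, Hwang and Peddada [10] obtained recentered intervals of unchanged length. Park et al. [16] proposed shorter intervals and proved their validity for two groups. Cox [6] gave a valid interval that is never longer than the usual one under a single linear inequality.

For bands, the order can be imposed on the limits of a simultaneous band, as in Korn [13], Section 5 of [9] and Westling et al. [19]. This does not reduce the standard errors on which the limits are based. Pooling does reduce them, and it underlies the adaptive procedures of Dümbgen [8] and Cai et al. [5] for a monotone regression function. The intervals in [5] are within a constant factor of the best possible at each function. These procedures do not promise to be no wider than an unrestricted one. Moreover, a union bound over the pooling windows introduces a factor that grows with the size of the window.

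In Section 2 we describe the limiting Gaussian model and show that the problem cannot be solved one time point at a time. In Section 3 we show that a small movement of the whole band, governed by the smallest observed gaps between the curves, increases its coverage under every ordered configuration. For a single CIF near a tie, the increase is a fixed fraction of $\alpha$. In Section 4 we use it to pay for a second band, and obtain the optimal pointwise width to first order as $\alpha\to0$, for fixed $k$. In Section 5 we construct a band for many risks of comparable size that adapts at each time with no logarithmic loss. In Section 6 we return to the data. Section 7 contains an example and Section 8 some concluding remarks.

## 2. The limiting model

### 2.1. Assumptions and notation

Fix $I=[t_0,t_1]$ with $t_0<t_1$. Suppose that, for some $\rho\ge1$ and all $j$,

$$dF_j\le \rho\,dF/k\ \text{ on }[0,t_1],\qquad \min\{kF_j(t_0),\,S(t_1),\,S_C(t_1)\}\ge 1/\rho. \tag{2.1}$$

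For fixed $k$, such a $\rho$ exists whenever the three quantities in the minimum are positive. A bound on $\rho$ that is free of $k$ says that the risks are of comparable size.

Let $\hat F_j$ be the unrestricted (Aalen–Johansen) estimators. The processes $\sqrt{nk}(\hat F_j-F_j)$ converge jointly to a continuous centered Gaussian process $Z=(Z_1,\dots,Z_k)$; see [9]. If $f=f(T,\delta)$ is bounded and vanishes for $T>t_1$, the variance of $\sum_j\int f(t,j)\,dZ_j(t)$ is

$$k\Big\{\operatorname{Var}f+\int_0^{t_1}\operatorname{Var}(f\mid T>x)\,S(x)\,d(1/S_C)(x)\Big\}.$$

This is the usual variance of a Kaplan–Meier weighted mean (Bang and Tsiatis [2]). It lies between $kEf^2/\rho$ and $k\rho Ef^2$. Hence, with $\Gamma=\rho^2$, for all $a\in R^k$, $t,t'\in I$, $j\ne i$ and finite signed measures $m_1,\dots,m_k$ on $I$,

$$\operatorname{Var}[a\cdot Z(t)]\le\Gamma|a|^2,\qquad \operatorname{Var}[a\cdot(Z(t)-Z(t'))]\le\Gamma|a|^2|F(t)-F(t')|, \tag{2.2}$$

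$$\operatorname{Var}\Big[\sum_j\int Z_j\,dm_j\Big]\ge\Gamma^{-1}\sum_jm_j(I)^2, \tag{2.3}$$

$$\operatorname{Cov}[Z_i(t),\,Z_i(t')-Z_j(t')]\ge\Gamma^{-1}. \tag{2.4}$$

For (2.3), the corresponding $f$ equals $m_j(I)$ on $\{T\le t_0,\delta=j\}$. For (2.4), indicators of nested events have nonnegative covariance under every conditional law, and indicators of disjoint events have nonpositive covariance. The unconditional term alone is at least $kF_i(t_0)S(t_1)$.

Through Section 5 we observe $X=\mu+Z$ on $I$, where $\mu_1\le\dots\le\mu_k$ are unknown continuous functions and the law of $Z$ is known. Only (2.2)–(2.4) are used, so the results apply to any ordered curves with such errors. A band or interval is *honest* if its coverage is at least $1-\alpha$ for every ordered $\mu$. We always take $0<\alpha\le1/8$.

Let $J$ be the set of causes of interest. For $p=(j,t)\in J\times I$, write

$$Y(p)=X_j(t)/q(p)=\theta(p)+V(p),$$

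where $\theta$ is the mean. We allow $q(p)=\operatorname{sd}Z_j(t)$ (equal precision) or $q\equiv\max_{J\times I}\operatorname{sd}Z_j(t)$ (constant width). The *usual band* is $Y\pm u$, where the event $\mathcal E=\{\|V\|>u\}$ has probability $\alpha$ and $\|\cdot\|$ is the sup norm. The width of a band $B$ at $p$ is $|B(p)|$, taken to be zero if $B(p)$ is empty.

For $s=(j,t)$ in $\mathcal G=\{1,\dots,k-1\}\times I$, the standardized gap is

$$D(s)=\frac{X_{j+1}(t)-X_j(t)}{\operatorname{sd}[Z_{j+1}(t)-Z_j(t)]}=d(s)+W(s),$$

where $d$ is the mean. The order restriction says that $d\ge0$.

We use two settings, each with a closed set $R\subset\mathcal G$. Positive constants $c$ and $C$ may change from line to line.

**Case 1.** $J=\{i\}$, either choice of $q$ is allowed, and $R$ consists of the gaps adjacent to cause $i$. Constants depend only on $\Gamma$.

**Case 2.** $J$ is any nonempty set, the band has equal precision, and
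$$R=\{s:\max_p|\operatorname{Cov}(V(p),W(s))|\ge1/(2\sqrt u)\}.$$
Constants depend only on $\Gamma$ and $k$.

Write $\bar\Phi=1-\Phi$ for the standard normal tail, and define $z$ by $\bar\Phi(z)=\alpha$. We use the isoperimetric inequality of Borell [3] in the following form. If a separable centered Gaussian family satisfies $P[\sup_aG_a\le m]\ge1/2$, then

$$P[G_a>m+x\operatorname{sd}G_a\text{ for some }a]\le\bar\Phi(x),\qquad x\ge0. \tag{2.5}$$

In particular, if $H=\sup_a|G_a|$ and $EH\le h$, then $P[H>2h(1+x)]\le\bar\Phi(x)$. We also use $\bar\Phi(u+x)\le\bar\Phi(u)e^{-ux-x^2/2}$ for $x\ge0$.

By (2.2) and (2.3), the increments in time of $V$ and $W$ have variances at most $C|F(t)-F(t')|$. The Sudakov–Fernique comparison with Brownian motion (see [14]) gives $E\|V\|+E\sup_R|W|\le C$, and also $E\|W\|\le C$ in Case 2. Consequently,

$$2\bar\Phi(u)\le\alpha,\qquad \max(1,u-C)\le z\le u. \tag{2.6}$$

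The same comparison shows that, for $0<\epsilon\le1$, the set $R$ is a union of $N\le C\epsilon^{-2}$ nonempty closed cells $R_l$ with

$$EO_l\le\epsilon,\qquad O_l=\sup_{s,s'\in R_l}|W(s)-W(s')|. \tag{2.7}$$

### 2.2. Pointwise rules

It is tempting to improve the interval separately at each $t$. The next result shows why this fails.

**Theorem 2.1.** *In Case 1, consider an honest band that is never wider than the usual one. Suppose that, for each $t$, its limits are functions of $X(t)$ alone, and that their differences from the usual limits tend to zero as $\min_j[X_{j+1}(t)-X_j(t)]\to\infty$. Then at each $t$ its limits equal the usual ones almost surely.*

Fix $t^*\in I$ and a real $x_0$, and put $\mu_j(t)=x_0+Mj|t-t^*|$. Let $B(t^*)$ be the interval for $\mu_i(t^*)$, and let $M\to\infty$. At every $t\ne t^*$ the limits approach the usual ones. Fatou's lemma and the continuity of $V$ give

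$$1-\alpha\le P[\|V\|\le u,\ x_0\in B(t^*)].$$

Thus $x_0\in B(t^*)$ almost surely on $\{\|V\|\le u\}$.

This last event has positive conditional probability given $Z(t^*)=y$ whenever $|y_i|<uq(i,t^*)$, because the Cameron–Martin space contains a path through $y$ lying strictly inside the band. Indeed, it contains all constant vectors by (2.3), which settles the constant width case. For equal precision, take a multiple of $\operatorname{Cov}(Z(\cdot),Z_i(t^*))$ and add constants to the coordinates other than $i$.

Letting $x_0$ range over the rationals, we see that $B(t^*)$ contains the interior of the usual interval for almost every value of $X(t^*)$. Since it is no wider, the theorem follows.

In particular, the band of the usual width centered at the isotonic estimator is not honest when the curves are allowed to touch.

## 3. A coverage dominance result

We now move the whole band. Choose $\ell\ge u$, the size of gap up to which we want the order to help. Take cells as in (2.7) and points $s_l\in R_l$, and put

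$$W_l=W(s_l),\quad G_l=\inf_{R_l}D,\quad \psi(x)=\frac1{1+e^x},\quad \tau=\frac\epsilon\ell,\quad a=\epsilon\tau.$$

Our new center is

$$\tilde Y(p)=Y(p)+\frac aN\sum_{l=1}^N\psi(\tau G_l)\operatorname{Cov}(V(p),W_l). \tag{3.1}$$

Let $b=\inf_Rd$ be the smallest true gap. If $R$ is empty, set $\tilde Y=Y$ and $b=\infty$.

**Theorem 3.1.** *Assume (2.2)–(2.4) and $\alpha\le1/8$. There is a choice of $\epsilon$, not depending on $\mu$, such that for every ordered $\mu$,*

$$P[\|\tilde Y-\theta\|>u]\le\alpha-\kappa\,\alpha\,(u/\ell)^2e^{-b/\ell}. \tag{3.2}$$

*Here $\kappa=c$ in Case 1 and $\kappa=e^{-Cu}$ in Case 2.*

Improving coverage by a small, slowly varying shift goes back to Brown [4] and Joshi [11], who treated the confidence sphere for an unrestricted normal mean. Here the improvement comes from the boundary of the parameter space. We first show that the errors in the gaps tend to be large when the usual band fails.

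**Lemma 3.2.** *For all $s\in R$, $E[W(s)^2-1\mid\mathcal E]\ge\eta u^2$, where $\eta=c$ in Case 1 and $\eta=e^{-Cu}$ in Case 2.*

Write $W=W(s)$ and $\varphi(w)=P[\mathcal E\mid W=w]$. By Anderson's inequality [1], $\varphi$ is even and nondecreasing in $|w|$. So $\varphi(1)\le\alpha/P[|W|\ge1]\le4\alpha$, and $(W^2-1)(\varphi(W)-\varphi(1))\ge0$. For any $w\ge2$ it follows that

$$E[W^2-1;\,\mathcal E]\ge(w^2-1)\{P[\mathcal E,\,|W|\ge w]-8\alpha\bar\Phi(w)\}. \tag{3.3}$$

Suppose that $\operatorname{Var}V(p)=1$ and $|\operatorname{Cov}(V(p),W)|\ge\beta$, where $0<\beta\le1/2$. A bivariate normal quadrant probability increases with the correlation, so

$$P[\mathcal E,\,|W|\ge w]\ge2\bar\Phi(w)\,\bar\Phi\Big(\frac{u-\beta w}{\sqrt{1-\beta^2}}\Big).$$

Choose $w$ to make the last argument equal to $z-3$. By (2.6), $2\le w\le u\beta+C/\beta$. Since $\bar\Phi(z-3)\ge5\bar\Phi(z)$ for $z\ge1$, the right side of (3.3) is at least $6\alpha\bar\Phi(w)$. Taking $\beta=1/(2\sqrt u)$ proves Case 2.

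In Case 1, (2.2) and (2.4) show that the correlation of $W$ with every $V(p)$ is at least some $c_0>0$ in absolute value. The preceding argument therefore covers any bounded range of $u$.

For large $u$, take $w=c_0^2u/4$. The residual $V'=V-\operatorname{Cov}(V,W)W$ has variances at most $1-c_0^2$, and $E\|V'\|\le E\|V\|$. Once $u$ is large, (2.5) gives

$$P[\mathcal E,\,|W|<w]\le P[\|V'\|>u-w]\le\bar\Phi(u)\le\alpha/2.$$

The right side of (3.3) is then at least $(w^2-1)\alpha/4$. This proves the lemma. We may assume that $\eta\le1$.

We turn to the theorem. Let $\xi$ be a standard normal vector whose coordinates span the same space as $W_1,\dots,W_N$. Thus $W_l=v_l\cdot\xi$ with $|v_l|=1$. Condition on the residual of $Z$ after regression on $\xi$, and regard $V$ and $G_l$ as functions of $\xi$.

Each $G_l$ is 1-Lipschitz. By (2.7), $\operatorname{sd}[W(s)-W_l]\le2\epsilon$ on $R_l$, so $|\nabla G_l-v_l|\le2\epsilon$ almost everywhere. Definition (3.1) says that

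$$\tilde Y-\theta=V(\xi+h(\xi)),\qquad h(x)=\frac aN\sum_l\psi(\tau G_l(x))\,v_l.$$

As $h$ is $(1/4)$-Lipschitz, $x\mapsto x+h(x)$ is a bi-Lipschitz bijection. Changing variables and averaging over the residual, we obtain

$$P[\|\tilde Y-\theta\|>u]=E[L;\,\mathcal E],\qquad L=\frac{\exp\{\xi\cdot h(x)-|h(x)|^2/2\}}{\det(\mathrm{Id}+h'(x))}, \tag{3.4}$$

where $x$ now denotes the solution of $x+h(x)=\xi$.

Let $\psi_l$ and $\psi_l'$ be the values of $\psi$ and $\psi'$ at $\tau G_l(x)$, and let $\bar\psi=N^{-1}\sum_l\psi_l$. We have

$$-\psi'=\psi(1-\psi),\qquad|\psi''|\le\psi,\qquad\psi(y+y')\le\psi(y)e^{|y'|}.$$

The trace norm of $h'$ is at most $\min(a\tau\bar\psi,1/4)$. The logarithmic series therefore gives $\log\det(\mathrm{Id}+h')\ge\operatorname{tr}h'-(a\tau\bar\psi)^2$. Since $a\tau\le\epsilon$,

$$\log L\le Q=\frac aN\sum_l\{\psi_lW_l-\tau\psi_l'+3\epsilon\tau\psi_l\}.$$

With $M=4+\sup_R|W|$ we have $|Q|\le a\bar\psi M$. Using $e^Q\le1+Q+Q^2e^{|Q|}$, we get

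$$L-1\le\frac aN\sum_l\{\psi_lW_l-\tau\psi_l'+\psi_l(3\epsilon\tau+aM^2e^{aM})\}. \tag{3.5}$$

Let $b_l=\inf_{R_l}d$ and $\pi_l=\psi(\tau b_l)$. The order restriction gives $\pi_l\le1/2$. Since $|x-\xi|\le a$, we may write $G_l(x)=b_l+W_l+e_l$, where $|e_l|\le O_l+a$ and $|W_l+e_l|\le M$. Expanding $\psi$ and $\psi'$ about $\tau b_l$ bounds the $l$th summand of (3.5) by

$$\pi_lW_l-\tau\pi_l(1-\pi_l)(W_l^2-1)+\tau\pi_l\big\{M(O_l+a)+(2\tau M^3+3\epsilon+\epsilon M^2)e^{2\tau M}\big\}. \tag{3.6}$$

We take expectations given $\mathcal E$. The first term contributes zero by symmetry, and the second at most $-\tau\pi_l\eta u^2/2$ by Lemma 3.2.

For the third term, let $H$ be a supremum of absolute values of centered Gaussian variables with $EH\le h_0$. By (2.5) and (2.6),

$$P[H>2h_0(1+u+y)\mid\mathcal E]\le e^{-y^2/2},\qquad y\ge0.$$

Thus, given $\mathcal E$, each exponential moment of $M/u$ and of $O_l/(\epsilon u)$ is bounded. Since $\tau\le\epsilon/u$, the expression in braces in (3.6) has conditional mean at most $C_1\epsilon u^2$, with $C_1\ge1$ free of $\epsilon$.

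Choose $\epsilon=\eta/(4C_1)$. Every summand of (3.5) then has conditional mean at most $-\tau\pi_l\eta u^2/4$. Some cell has $b_l=b$, and for that cell $\pi_l\ge e^{-b/\ell}/2$. Hence

$$E[L-1\mid\mathcal E]\le-\frac{a\tau\eta u^2}{8N}e^{-b/\ell}\le-c\,\eta^6(u/\ell)^2e^{-b/\ell}.$$

In view of (3.4), Theorem 3.1 is proved.

## 4. Bands of nearly shortest width

### 4.1. Intersecting with a second band

Given any band $B$ for $\theta$, define

$$B^*=\begin{cases}(\tilde Y\pm u)\cap B,&\text{if }\inf_RD\le\ell,\\ \tilde Y\pm u,&\text{otherwise.}\end{cases} \tag{4.1}$$

Whatever the data, $B^*$ is nowhere wider than the usual band.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, there is a constant $c>0$ with the following property. If $B$ has noncoverage probability at most $c\kappa\alpha(u/\ell)^2$ for every ordered $\mu$, then $B^*$ is honest. This remains true if the threshold $\ell$ in (4.1) is replaced by $2\ell$.*

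With either threshold, the intersection adds to the noncoverage probability at most

$$\min\{c\kappa\alpha(u/\ell)^2,\ P[\sup_R|W|\ge b-2\ell]\}.$$

We compare this with the gain in (3.2). The negative logarithm of that gain is at most $C\ell^2+b$. If $b\ge A_0\ell$ for a large constant $A_0$, then (2.5) bounds the second term by $e^{-b^2/8}$, which is smaller than the gain. If $b<A_0\ell$, the first term is smaller than the gain when $c=e^{-A_0}$. This proves the theorem.

For a single CIF and $\ell$ of order $u$, the requirement of never being wider therefore costs only a constant factor in the error probability of $B$. The factor depends on neither $k$ nor $\alpha$.

### 4.2. Comparison with the best pointwise interval

Following Cai et al. [5], let $\mathcal L(p,\mu)$ be the infimum of the expected length, at $\mu$, over all honest intervals for $\theta(p)$. A competing interval may use the whole process $X$. It need only cover at $p$, and it may be designed for this particular $\mu$.

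**Theorem 4.2.** *Assume (2.2)–(2.4) and $\alpha\le1/8$. In Case 2 there is an honest band $B^*$, never wider than the usual equal precision band, such that for every ordered $\mu$,*

$$E\sup_p\{|B^*(p)|-\mathcal L(p,\mu)\}\le C,\qquad \sup_p\frac{E|B^*(p)|}{\mathcal L(p,\mu)}\le1+\frac C{\sqrt{\log(1/\alpha)}}.$$

*The constant $C$ depends only on $\Gamma$ and $k$.*

The band $B$ will be of the one-sided Scheffé type, as in Marcus and Peritz [15]. For a finite nonnegative measure $\nu$ on $\mathcal G$, let

$$\sigma_\pm(p,\nu)=\operatorname{sd}\Big[V(p)\pm\int W\,d\nu\Big].$$

Write $\int W\,d\nu=\sum_j\int Z_j\,dm_j$. Then $m_j(I)=y_{j-1}-y_j$, where $y_0=y_k=0$ and $y_j$ is comparable to $\nu(\{j\}\times I)$. In particular, the $m_j(I)$ sum to zero. Two applications of (2.3) give

$$\operatorname{sd}\int W\,d\nu\ge c_1\nu(\mathcal G),\qquad\sigma_\pm(p,\nu)\ge c. \tag{4.2}$$

For a bounded measurable function $f$ on $\mathcal G$, put

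$$\omega_\pm(p,f)=\inf\Big\{\int f\,d\nu+u\,\sigma_\pm(p,\nu):\ \nu(\mathcal G)\le2/c_1\Big\}.$$

When $f=d\ge0$ the bound on the mass may be dropped, because a larger mass gives $\sigma_\pm>1$ and does worse than $\nu=0$. Also $cu\le\omega_\pm(p,d)\le u$. Define

$$B(p)=[\,Y(p)-\omega_-(p,D)-A,\ \ Y(p)+\omega_+(p,D)+A\,].$$

Since $d\ge0$, a failure of $B$ requires $|V(p)\pm\int W\,d\nu|>u\sigma_\pm(p,\nu)+A$ for some $p$, some sign and some admissible $\nu$. These variables have standard deviations at most $C$, and their supremum has mean at most $C$. By (2.5), the probability of failure is at most $\bar\Phi(u+x)\le\alpha e^{-ux}$ when $A=C(1+x)$. Taking $x$ to be a large constant, we may apply Theorem 4.1 with $\ell=2u$. Thus $B^*$ is honest.

We claim that, for all $p$,

$$|B^*(p)|\le\omega_+(p,d)+\omega_-(p,d)+C(1+\|W\|). \tag{4.3}$$

If $\inf_RD\le2u$, this follows from the bound on the mass of $\nu$. Otherwise $d\ge2u-\|W\|$ on $R$. By the definition of $R$ and (4.2),

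$$\sigma_\pm^2\ge1-2\nu(R)-\nu(\mathcal G)/\sqrt u+c_1^2\nu(\mathcal G)^2\ge1-2\nu(R)-C/u.$$

Since $\sigma_\pm\ge\min(1,\sigma_\pm^2)$, we get $\omega_\pm(p,d)\ge u-C(1+\|W\|)$. As $|B^*(p)|\le2u$, (4.3) holds in this case too.

It remains to bound $\mathcal L$ from below. We use the duality between linear estimators and the modulus of continuity (Donoho [7]), and the testing argument of Pratt [17] as applied in [5]. Let $\zeta$ range over the weakly compact ball $\operatorname{sd}\zeta\le u$ in the closed linear span of $Z$. The expression

$$\pm\operatorname{Cov}(V(p),\zeta)+\int\{d+\operatorname{Cov}(W,\zeta)\}\,d\nu$$

is continuous and affine in each of $\zeta$ and $\nu$. By the minimax theorem [18], its $\max_\zeta\inf_{\nu\ge0}$ equals its $\inf_{\nu\ge0}\max_\zeta$, which is $\omega_\pm(p,d)$. The inner infimum is $-\infty$ unless $d+\operatorname{Cov}(W,\zeta)\ge0$. Hence there is a $\zeta$ in the ball for which $\mu+\operatorname{Cov}(Z,\zeta)$ is ordered and $\theta(p)$ is moved by $\pm\omega_\pm(p,d)$.

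For $0\le x\le1$, the mean $\mu+x\operatorname{Cov}(Z,\zeta)$ is also ordered. Under it, an honest interval contains $\theta(p)\pm x\omega_\pm$ with probability at least $1-\alpha$. By the Neyman–Pearson lemma, it does so under $\mu$ with probability at least $\Phi(z-ux)$. Integrating over the two sides,

$$\mathcal L(p,\mu)\ge(\omega_++\omega_-)\int_0^1\Phi(z-ux)\,dx. \tag{4.4}$$

The integral is at least $1-(u-z+1)/u$, and also at least $z/(2u)$. By (2.6), $\mathcal L\ge\omega_++\omega_--C$ and $\mathcal L\ge cu\ge c\sqrt{\log(1/\alpha)}$. Together with (4.3), this proves the theorem.

## 5. The case of many risks

The constant in Theorem 4.2 depends on $k$. We now return to Case 1 and give a result that does not. In this section widths are measured on the scale of $\mu_i$.

For $1<i<k$, let $l^*$ be the largest $l$ with $2^l\le\min(i-1,k-i)$. For $0\le l\le l^*$ and a vector function $x$, put

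$$x_l^\pm=2^{-l}\sum_{j=1}^{2^l}x_{i\pm j},\qquad\Delta_l(x,t)=x_l^+(t)-x_l^-(t).$$

Define

$$w(\mu,t)=\min\Big\{u,\ \min_l\big[\Delta_l(\mu,t)+u2^{-l/2}\big]\Big\},$$

with $w=u$ if $i=1$ or $i=k$. Let $\mathcal L_0(t,\mu)$ be the infimum of the expected length, at $\mu$, over honest intervals for $\mu_i(t)$ that are based on the vector $X(t)$.

**Theorem 5.1.** *Assume (2.2)–(2.4) and $\alpha\le1/8$. In Case 1 there is an honest band $B^*$ for $\mu_i$, never wider than the usual band, such that for every ordered $\mu$ and every $t\in I$,*

$$E|B^*(t)|\le C\,w(\mu,t)\le C'\,\mathcal L_0(t,\mu).$$

*The constants depend only on $\Gamma$, and not on $k$, $i$ or $\alpha$.*

The best window $2^l$ can change with $t$ in an arbitrary way, and a union bound over the windows would cost a factor $\sqrt{\log l}$. We avoid this by borrowing from nearby times. If many more causes are nearly tied at a nearby time, the error of the smaller window is essentially known there, and it changes little between the two times.

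If $i=1$ or $i=k$, the usual band satisfies the first inequality. So let $1<i<k$.

### 5.1. The band and its coverage

Bisect $I$ repeatedly in the scale of $F$. Generation $g$ consists of $2^g$ closed intervals $Q$, on each of which $F$ increases by at most $2^{-g}$. Writing $\operatorname{osc}_Q$ for the oscillation on $Q$, define

$$[f]=\max\Big\{\|f\|,\ \max_{g\le l^*}\ \max_{Q\text{ in generation }g}2^{g/4}\operatorname{osc}_Qf\Big\},\qquad H_l(x)=2^{l/2}\max_\pm\,[x_l^\pm].$$

By (2.2), each oscillation of $2^{l/2}Z_l^\pm$ in generation $g$ has mean at most $C2^{-g/2}$. By (2.5), the largest of them has mean at most $C2^{-g/2}\sqrt{g+1}$. Summing over $g$ gives $EH_l(Z)\le C$.

For an ordered $\mu$, let $\gamma_l(Q)=2^{l/2}\min_{t\in Q}\Delta_l(\mu,t)$. Then $\gamma_{l+1}(Q)\ge\sqrt2\,\gamma_l(Q)$. Let $\lambda(Q)$ be the largest $l\le l^*$ with $\gamma_l(Q)\le1$, or zero if there is none. We *accept* $\mu$ if

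$$H_l(X-\mu)\le A\Big\{u+\sqrt{g+(\lambda(Q)-l)_++\gamma_l(Q)}\Big\} \tag{5.1}$$

for all $l,g\le l^*$ and all $Q$ in generation $g$. Let $B(t)$ be the smallest closed interval containing $\mu_i'(t)$ for every accepted ordered $\mu'$. Let $B^*$ be the intersection of $B$ with the recentered band of Theorem 3.1, taking $\ell=\sqrt\Gamma\,u$.

For large $A$, (2.5) shows that the true $\mu$ violates a given inequality in (5.1) with probability at most

$$c_A\,\alpha\exp\{-2g-2(\lambda(Q)-l)_+-2\gamma_l(Q)\},$$

where $c_A\to0$ as $A\to\infty$. For $l>\lambda(Q)$ we have $\gamma_l(Q)\ge2^{(l-\lambda(Q)-1)/2}$. Therefore

$$\sum_l\exp\{-2(\lambda(Q)-l)_+-\gamma_l(Q)\}\le C.$$

Also $\gamma_l(Q)\ge\gamma_0(Q)\ge b/\sqrt\Gamma\ge b/\ell$, and $\sum_g2^ge^{-2g}<\infty$. So the true $\mu$ is rejected with probability at most $Cc_A\alpha e^{-b/\ell}$. For a large constant $A$ this is less than the gain in (3.2), and $B^*$ is honest.

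### 5.2. The width

Fix $t$, $l$ and an accepted $\mu'$, and compute $\gamma$ and $\lambda$ from $\mu'$. Put

$$K=2^{l/2}\Delta_l(X,t)_+,\qquad H=H_l(X-\mu'),\qquad\zeta_l=\sum_{r=l}^{l^*}2^{(l-r)/2}H_r(Z).$$

Note that $E\zeta_l\le C$. We will show that

$$\mu_l'^+(t)-X_l^+(t)\le C2^{-l/2}(u+K+\zeta_l). \tag{5.2}$$

Let $Q_0\supset Q_1\supset\cdots$ be intervals of successive generations containing $t$. Let $g$ be the first index with $\lambda(Q_g)\le l+g$, so that $g\le l^*$. Since $\gamma_l(Q_g)\le K+2H$, (5.1) gives $H\le A(u+\sqrt{2g+K+2H})$. Hence

$$H\le C(u+\sqrt g+K). \tag{5.3}$$

If $g=0$, this proves (5.2).

If $g\ge1$, then $r=\lambda(Q_{g-1})\ge l+g$. Thus there is a $t'\in Q_{g-1}$ with $\Delta_r(\mu',t')\le2^{-r/2}$. Moreover, (5.1) for $r$ and $Q_{g-1}$ gives $H_r(X-\mu')\le A(u+\sqrt g)$. Since $\mu'$ is ordered and $2^{-r/2}\le2^{-l/2}2^{-g/2}$,

$$\mu_l'^+(t')\le\mu_r'^+(t')\le\mu_r'^-(t')+2^{-r/2}\le X_r^-(t')+Cu2^{-l/2}.$$

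The true $\mu$ is ordered as well, so

$$X_r^-(t')-X_l^+(t')\le\|Z_r^-\|+\|Z_l^+\|\le2^{-l/2}\zeta_l.$$

These two inequalities give the bound in (5.2) at the time $t'$. Both $t$ and $t'$ lie in $Q_{g-1}$. Passing from $t'$ to $t$ therefore costs at most $2^{-l/2}2^{-(g-1)/4}H$, which is at most $C2^{-l/2}(u+K)$ by (5.3). This proves (5.2).

The symmetric argument bounds $X_l^-(t)-\mu_l'^-(t)$. Since $\mu_l'^-\le\mu_i'\le\mu_l'^+$ and $K\le2^{l/2}\Delta_l(\mu,t)+2\zeta_l$, we conclude that

$$|B^*(t)|\le C\{\Delta_l(\mu,t)+2^{-l/2}(u+\zeta_l)\}\quad\text{for all }t\text{ and }l. \tag{5.4}$$

We also have $|B^*(t)|\le Cu$. Taking expectations proves the first inequality of Theorem 5.1.

For the second, allow any $i$ and put $x=w(\mu,t)/4$. On each side of $i$, count the causes $j$ with $|\mu_j(t)-\mu_i(t)|<x$, and let $m$ be the smaller count. If $m\ge1$, choose $l$ with $m/2<2^l\le m$. Then $4x\le2x+u\sqrt{2/m}$, so $x\sqrt{m+1}\le u$. The last inequality also holds if $m=0$.

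On the side with the smaller count, move $\mu_i(t)$ and those $m$ coordinates outward to the common value $\mu_i(t)\pm x$. The new vector is ordered. By (2.3), its Mahalanobis distance from $\mu(t)$ is at most $\sqrt\Gamma\,u$. The argument leading to (4.4) gives

$$\mathcal L_0(t,\mu)\ge\frac{xz}{2\sqrt\Gamma\,u}\ge c\,w(\mu,t).$$

This completes the proof of Theorem 5.1.

## 6. Asymptotic coverage

We now apply the bands to $n$ observations, censored or not. Fix $k$, $\alpha\le1/8$ and a bound $\rho$. To include near ties of every kind, we let the ordered CIFs $F_j^{(n)}$ depend on $n$ and converge uniformly to a limit satisfying (2.1). The censoring law is fixed.

Compute the unrestricted estimates of the CIFs and of $S_C$ from the first $\lfloor\sqrt n\rfloor$ observations. Among the continuous models satisfying (2.1), choose one whose sup distance from these estimates on $[0,t_1]$ is within $1/n$ of the smallest. This *pilot model* supplies the covariances, cells and constants.

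Compute $\hat F_j$ from the remaining observations. Apply the construction of Theorem 4.2 or 5.1 to $X_j=\sqrt{nk}\,\hat F_j$, with two changes. Increase $A$ by one, and give the recentered band exactly the half-width of the usual band from the full sample. Finally, rescale to the CIFs.

**Theorem 6.1.** *Suppose that, along the sequence, the pilot model and the normalized half-width of the usual band are uniformly consistent, and that $Z_n=(\sqrt{nk}(\hat F_j-F_j^{(n)}))_{j\le k}$ converges weakly to $Z$ on $I$. Then each of the two bands is never wider than the usual band, and the lower limit of its coverage probability is at least $1-\alpha$. The bounds (4.3) and (5.4), respectively, hold up to $o_p(1)$, with $\mu_j=\sqrt{nk}\,F_j^{(n)}$ and with $Z_n$ in place of $Z$.*

The hypotheses concern only the unrestricted estimators. They hold in particular for any fixed ordered CIFs satisfying (2.1), with no assumption about where the CIFs touch.

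Condition on the pilot, and let $Z'$ be its Gaussian process. Its covariances converge uniformly in probability to those of $Z$, and (2.2) gives tightness. We may therefore couple $Z_n$ and $Z'$ so that $\|Z_n-Z'\|\to0$ in probability.

The center $\tilde Y$, the limits of $B$ in Section 4.2, the statistic $\inf_RD$ and the functionals $H_l$ are Lipschitz in the data, with constants free of $\mu$. Fix $\epsilon'>0$. Outside an event of vanishing probability, a failure for the actual data then implies one of two events for the Gaussian data $\mu+Z'$:

(i) $\|\tilde Y-\theta\|>u-\epsilon'$.

(ii) With the original $A$, the band $B$ fails and $\inf_RD\le2\ell$ (for Theorem 4.2), or $\mu$ is rejected (for Theorem 5.1).

When $\epsilon'=0$, the proofs above show that the probabilities of (i) and (ii) sum to at most $\alpha$.

By (2.3), the constant vector $\mathbf 1$ has squared Cameron–Martin norm at most $k\Gamma$. Hence $Z'=\chi\mathbf 1+Z''$, where $\chi$ is normal with variance at least $1/(k\Gamma)$ and is independent of $Z''$. The gaps do not involve $\chi$, so $\tilde Y(p)$ is linear in $\chi$ with slope $1/q(p)$. Conditioning on $Z''$, we find that

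$$P[u-\epsilon'<\|\tilde Y-\theta\|\le u]=O(\epsilon')$$

uniformly in $\mu$. Letting $n\to\infty$ and then $\epsilon'\to0$ proves the coverage statement.

The proofs of (4.3) and (5.4) are deterministic, so they apply to $Z_n$. Replacing the pilot covariance by the limiting one changes $\omega_\pm$ by $o_p(1)$ uniformly, since only measures of bounded mass matter. This proves the theorem.

## 7. Example

Consider three uncensored risks whose CIFs happen to coincide, and the equal precision band for $F_2$. In the definition of $\omega_\pm$, choose $\nu$ so as to average cause 2 with cause 3 for the upper limit, and with cause 1 for the lower limit. By (4.3), the ratio of the expected width of $B^*$ to the usual width at time $t$, in the limiting model, is at most

$$\Big\{\frac{1/2-F_2(t)}{1-F_2(t)}\Big\}^{1/2}+\frac Cu.$$

The first term is always below $0.71$, and it is about $0.58$ when $F_2(t)=1/4$. The same bound holds for the $F_2$ component of a band that is simultaneous over all three causes. By comparison, imposing the order on the limits of the simultaneous band, as in [9], reduces the expected width by a bounded number of standard errors. Its ratio tends to one as $\alpha\to0$.

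Now take $2m+1$ coinciding CIFs, with $F$ and $I$ fixed. For the middle cause, Theorem 5.1 gives a ratio of at most $C/\sqrt m$ at every time and for every $\alpha\le1/8$. In neither example is the procedure told that the CIFs coincide.

## 8. Conclusion

We have shown that a linear ordering of the CIFs can be converted into narrower confidence bands, without ever widening the usual band and without losing asymptotic coverage when the curves touch. Rules that act at each time separately, and revert to the usual band when the gaps are large, cannot do this. Our bands attain the best pointwise length to first order as $\alpha\to0$ for fixed $k$. For risks of comparable size, they attain the best length available from a single time point up to a factor free of $k$ and $\alpha$.

The optimality statements refer to the Gaussian limit on $I$, and Theorem 6.1 keeps $k$ fixed. The constants in our proofs are crude. We have not shown that the reduction is appreciable for a few risks at conventional levels, nor given an efficient algorithm for the band of Section 5.
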